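# Trading Unlabeled Data for Labels: Optimal Sample Complexity for Few-shot Hypothesis Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of *few-shot hypothesis adaptation* (FHA) rests on a semi-supervised bound. If the compatibility functions have VC dimension $d$, then about $(d+\ln(1/\delta))/\epsilon^2$ weakly dependent unlabeled data reduce the label cost to that of the compatible hypotheses. This amount is optimal for estimating compatibility uniformly. We show that learning can use far less, and we determine the trade-off between labeled and unlabeled data. With a number of labels $m_{\rm l}$ of the same order as before, the confidence term disappears from the unlabeled sample size, and the remaining term is multiplied by $e^{-\Omega(\epsilon m_{\rm l}/d)}$. With $O((d/\epsilon)\ln(1/\epsilon))$ further labels, no unlabeled data are needed, even if the hypothesis class has infinite VC dimension. One parameter-free learner attains these bounds. A lower bound for all learners matches them up to universal constants, including the effect of dependency among the unlabeled data.

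## 1 Introduction

In FHA, a target classifier has to be built from a source classifier and a handful of labeled target data. Chi et al. (2021) proposed generating unlabeled data for this purpose, and justified it through the compatibility model of Balcan & Blum (2010). In that model, unlabeled data reveal which hypotheses fit the target distribution, and labels are spent only on those hypotheses.

Generated data are rarely independent. Dong et al. (2023, Theorem 1) therefore extended the guarantee to unlabeled data whose log-coefficient is below $1/2$. The uniform convergence step of their proof has since been settled by Chen et al. (2026). If the Dobrushin coefficient is $\alpha<1$, that step takes $\Theta((d+\ln(1/\delta))/((1-\alpha)\epsilon^2))$ data.

However, these results concern one way of using unlabeled data, which is to rank the entire hypothesis class by empirical compatibility. They give no guarantee for the compatible class when the unlabeled data are too few or too dependent for that ranking to be accurate. This case is important in FHA, where generators tend to produce near copies.

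In this paper, we find how many labels make up for any given shortage of unlabeled data. Theorem 1 gives an upper bound for every unlabeled sample size and every strength of dependency. Theorem 2 shows that no learner does better. The earlier guarantees correspond to one end of this trade-off, and at that end we also reduce the order of both sample sizes.

To this end, we introduce the *localized compatibility learner* (LCL). If two compatibility functions differ on a set of mass $r$, their difference has variance at most $r$, so the two hypotheses are cheap to compare. LCL therefore ranks hypotheses only inside cells of radius $r$. There are $O(1/r)^d$ such cells, and about $(d/\epsilon)\ln(1/r)$ labels suffice to choose among them. A change of learner is necessary, because the earlier rule cannot attain the trade-off (Appendix C).

## 2 Preliminary and Related Works

**Problem Setting.** Let $\mu$ be the target marginal on $\mathcal X$, let $\mathcal H$ be a class of binary classifiers, and let $f^*\in\mathcal H$ be the target. Write $err(h)=\mu\{h\ne f^*\}$. A compatibility function is a known map $\chi:\mathcal H\times\mathcal X\to[0,1]$. We write $\chi(h,\mu)$ for its mean and $\hat\chi(h)$ for its average over a sample. Let $\chi(f^*,\mu)=1-t$. For $\epsilon,\delta\in(0,1)$, the *compatible class* is
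$$\mathcal G=\{h\in\mathcal H:\chi(h,\mu)>1-t-2\epsilon\}.$$
It depends on $\mu$ and is unknown to the learner. Let $\mathcal G[n]$ be its expected number of labelings of $n$ independent points from $\mu$.

Let $d\ge1$ bound the VC dimension of the sets $\{(x,u)\in\mathcal X\times[0,1]:u<\chi(h,x)\}$, $h\in\mathcal H$. For binary $\chi$ this is the ordinary VC dimension of $\{\chi(h,\cdot)\}$. We do not assume that $\mathcal H$ has finite VC dimension. As usual, suprema and selections are assumed measurable.

**Problem 1.** The learner receives $m_{\rm l}$ i.i.d. points from $\mu$ labeled by $f^*$. Independently, it receives $m_{\rm u}$ unlabeled points, which may depend on each other and which each have law $\mu$. It *succeeds* if it outputs a classifier of error at most $\epsilon$ with probability at least $1-\delta$.

**Guarantees for the Maximum-compatibility Rule.** Earlier work outputs a hypothesis that maximizes $\hat\chi$ among those consistent with the labels. Let $m_{\rm split}$ be the least integer $n$ (possibly $\infty$) with
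$$n\ge\frac2\epsilon\Big[\ln(2\,\mathcal G[2n])+\ln\frac4\delta\Big].\tag{1}$$
For log-coefficient $\alpha_{\log}<1/2$, Dong et al. (2023) show that this rule succeeds with $m_{\rm split}$ labels and
$$m_{\rm u}=O\Big(\frac{d}{(1-2\alpha_{\log})\epsilon^2}+\frac{\ln(2/\delta)}{(1-\alpha_{\log})\epsilon^2}\Big).\tag{2}$$
The independent case is due to Balcan & Blum (2010). The strongest version we know follows from the relative deviation bound of Chen et al. (2026); see Lemma 2(b). With $\bar t=\min\{1,t+\epsilon\}$ and $\phi(r)=r\ln(e/r)$, it reads
$$m_{\rm u}=O\Big(\frac{d\,\phi(\bar t)+\bar t\ln(2/\delta)}{(1-\alpha)\epsilon^2}\Big),\qquad \alpha<1.\tag{3}$$
We take (3) as the bound to beat.

**The Value of Unlabeled Data.** Darnstädt et al. (2013), Golovnev et al. (2019) and Göpfert et al. (2019) separate supervised from semi-supervised learning. Dughmi & Pour (2026) study instance-optimal learning, with a quadratic blow-up in one of the two sample sizes. Building a cover from unlabeled data and selecting from it with labels is an established idea (Balcan & Blum, 2010; Alon et al., 2019; Hopkins et al., 2022), as are data-dependent hierarchies (Shawe-Taylor et al., 1998). Those covers approximate the classifiers. We cover the compatibility functions, so one cell may still have infinite VC dimension. To our knowledge, the resulting trade-off is new even for independent data.

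## 3 Theoretical Analysis Regarding the Labeled–Unlabeled Trade-off

**Dependency Measure.** We use the following coefficient.

**Definition 1 (Dobrushin coefficient).** For a random vector $(X_1,\dots,X_m)$, let $I_{j\to i}$ be the largest total variation distance between the conditional laws of $X_i$ given two configurations of the other coordinates that differ only at $j$. The Dobrushin coefficient is $\max_i\sum_{j\ne i}I_{j\to i}$.

It never exceeds the log-coefficient (Dagan et al., 2019, Lemma 5.2). Let $\alpha\in[0,\infty]$ be an upper bound on it for the unlabeled sample, and put
$$N=\max\{1-\alpha,0\}\,m_{\rm u},\qquad \xi=\frac{\epsilon^2N}{d}.$$

**Sample Complexity Analysis for FHA.** Define the base label cost
$$m_0=\min\Big\{m_{\rm split},\ \frac{{\rm VCdim}(\mathcal G)+\ln(2/\delta)}{\epsilon}\Big\}$$
and the nonincreasing *price function*
$$\Psi(y)=\begin{cases}0,&y\ge\phi(\bar t),\\[2pt] \ln\dfrac{e}{\max\{y,\epsilon\}},&0\le y<\phi(\bar t).\end{cases}$$

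**Theorem 1.** *There is a universal constant $C$ such that, for every $m_{\rm u}\ge0$ and every $\alpha$, LCL succeeds whenever*
$$m_{\rm l}\ge C\Big(m_0+\frac d\epsilon\,\Psi(\xi/C)\Big).\tag{4}$$
*LCL is not given $\epsilon,\delta,t,\alpha$ or $m_0$.*

The proof is in Appendix A. Solving for $m_{\rm u}$ gives a direct comparison with (2) and (3).

**Corollary 1.** *There is a universal constant $C'$ with the following property. If $m_{\rm l}\ge C'm_0$ and $\alpha<1$, then LCL succeeds with*
$$m_{\rm u}\ge\frac{C'd}{(1-\alpha)\epsilon^2}\,\min\Big\{\phi(\bar t),\ \exp\Big(-\frac{\epsilon m_{\rm l}}{C'd}\Big)\Big\}.\tag{5}$$
*If $m_{\rm l}\ge C'\max\{m_0,(d/\epsilon)\ln(e/\epsilon)\}$, then it succeeds under any dependency, and also with $m_{\rm u}=0$.*

Bound (5) has no confidence term, and it decays exponentially in the number of labels. The gain can be large at the label budget of Dong et al. (2023). Suppose that $m_{\rm split}=\Omega((d/\epsilon)\ln(e/\epsilon))$, which holds for instance when $\delta\le\epsilon^d$. Then $O(m_{\rm split})$ labels suffice with no unlabeled data. For constant $t>0$, both (2) and (3) ask for at least order $d/\epsilon^2$ unlabeled data.

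The base cost also improves. If $\mathcal G$ has VC dimension $V$, then $m_{\rm split}$ can be of order $(V/\epsilon)\ln(1/\epsilon)$, and $m_0$ removes this logarithm. For a known class, its removal is due to Hanneke (2016).

**Optimality.** Fix $d,V,t,\epsilon,\delta,\alpha$ and $m_{\rm u}$. Let $m_{\rm l}^*$ be the least number of labels such that every pair $(\mathcal H,\chi)$ of dimension at most $d$ has a learner that succeeds on all instances with $\chi(f^*,\mu)=1-t$, ${\rm VCdim}(\mathcal G)\le V$ and Dobrushin coefficient at most $\alpha$. The learner may be randomized and improper, and may know all these parameters.

**Theorem 2.** *There are universal constants $c,C>0$ such that the following holds. Let $d,V\ge1$ and $m_{\rm u}\ge0$ be integers, and let $\epsilon\le c$, $\delta\le1/8$ and $t\le1/2$. Suppose that $\alpha\le1/2$ or $t\ge\epsilon$. Then*
$$\frac c\epsilon\Big[V+\ln\frac1\delta+d\,\Psi(C\xi)\Big]\ \le\ m_{\rm l}^*\ \le\ \frac C\epsilon\Big[V+\ln\frac1\delta+d\,\Psi(\xi/C)\Big].$$
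*For $\alpha\le1/2$, the lower bound holds with i.i.d. unlabeled data.*

The proof is in Appendix B. By the last statement, the theorem is also sharp under the hypothesis $\alpha_{\log}<1/2$.

**How Much Diversity Matters.** Dong et al. (2023) argue from their upper bound that dependency is harmful. Theorem 2 confirms this for every learner and measures the harm. With fewer than $cd/\epsilon$ labels, an effective sample size $N=\Omega(d\,\phi(\bar t)/\epsilon^2)$ is necessary in the worst case. With more labels, the damage is only logarithmic. For constant $t>0$, falling short of that size by a large factor $K$ costs $\Theta((d/\epsilon)\ln\min\{K,1/\epsilon\})$ labels.

## 4 Localized Compatibility Learner for FHA Problem

LCL has a localization module, which forms cells of hypotheses, and a prediction module, which learns in each cell and selects one result. Let $k=\lfloor m_{\rm l}/4\rfloor$, and split the labeled data into $S_1,S_2,S_3$ of sizes $k,2k,k$.

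### 4.1 Localization Module

We use two *pools*: the unlabeled sample, if it is nonempty, and the inputs of $S_1$. Following Balcan & Blum (2010), attach an independent uniform $u\in[0,1]$ to each pool point and replace $\chi(h,x)$ by $\mathbf 1\{u<\chi(h,x)\}$. This preserves $\chi(h,\mu)$ and the Dobrushin coefficient. We may thus assume that $\chi$ is binary. The sets $A_h=\{x:\chi(h,x)=0\}$ then have VC dimension at most $d$.

A pool with empirical measure $\hat\mu$ defines the pseudometric $\hat\mu(A_h\triangle A_{h'})$ on $\mathcal H$. For each $j\ge0$, choose a maximal set of hypotheses with pairwise distances above $2^{-j}$. The closed balls of radius $2^{-j}$ around them cover $\mathcal H$, and we call them the *cells of level $j$*. The only cell of level $0$ is $\mathcal H$. By the packing bound of Haussler (1995), the number of cells of level $j$ satisfies
$$K_j\le e(d+1)(2e\cdot2^j)^d\le(30\cdot2^j)^d.$$
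Inside a cell, $\hat\chi$ always refers to the pool that produced the cell.

### 4.2 Prediction Module Using Labeled Data

Each cell yields two *candidates*, both trained on $S_2$. The first maximizes $\hat\chi$ among the members of the cell consistent with $S_2$. It is the constant $0$ if there is no such member.

The second uses a ranked version of the one-inclusion predictor of Haussler et al. (1994). For a finite set $P$ of inputs, list the labelings of $P$ realized by the cell. Sort them by the largest $\hat\chi$ of a member realizing them, in decreasing order. Join two labelings by an edge if they differ at exactly one point, and assign each edge to an endpoint as in Lemma 3. For a given cell, all these choices depend only on the set $P$.

Given training data and a test point $x$, let $P$ consist of $x$ and the training inputs. If one listed labeling fits the training labels, predict with it. If two fit, they form an edge, and we predict with the endpoint to which it is not assigned. If none fits, predict $0$. Let $g_i$ be this predictor trained on the first $i-1$ points of $S_2$. The second candidate is the majority vote of $g_{k+1},\dots,g_{2k}$.

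**Algorithm 1 (LCL).**

1. Form the cells of all levels for each pool.
2. Train both candidates of every cell. Give a candidate $g$ of level $j$ the weight $\pi(g)=2^{-j-3}/K_j$.
3. Output a candidate $\hat g$ minimizing $M(g)+10\ln(1/\pi(g))$, where $M(g)$ counts its mistakes on $S_3$.

The weights sum to at most one, so the minimum is attained. At level $j$,
$$\ln(1/\pi(g))\le6d(j+1).\tag{6}$$

## 5 Conclusion

We determined, up to universal constants, how labels substitute for dependent unlabeled data in the model underlying FHA. The result is statistical: LCL may be improper, and we make no claim about its running time. Its label bound carries a universal constant where (1) has an explicit one. The proof needs the unlabeled data to be independent of $S_2$ and $S_3$, although they may depend on $S_1$. As in the earlier theorem, they must have the target marginal. Our lower bound leaves open the case in which both $t<\epsilon$ and $\alpha>1/2$.

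## References

Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., and Zhivotovskiy, N. Optimal PAC bounds without uniform convergence. In *FOCS*, 2023.

Alon, N., Bassily, R., and Moran, S. Limits of private learning with access to public data. In *NeurIPS*, 2019.

Balcan, M.-F. and Blum, A. A discriminative model for semi-supervised learning. *Journal of the ACM*, 57(3), 2010.

Chen, Z., Liang, Y., and Wang, X. Uniform convergence and optimal agnostic learning under Dobrushin dependence. arXiv:2612.24970, 2026.

Chi, H., et al. TOHAN: A one-step approach towards few-shot hypothesis adaptation. In *NeurIPS*, 2021.

Dagan, Y., Daskalakis, C., Dikkala, N., and Jayanti, S. Learning from weakly dependent data under Dobrushin's condition. In *COLT*, 2019. arXiv:1906.09247.

Darnstädt, M., Simon, H. U., and Szörényi, B. Unlabeled data does provably help. In *STACS*, 2013.

Dong, R., Liu, F., Chi, H., Liu, T., Gong, M., Niu, G., Sugiyama, M., and Han, B. Diversity-enhancing generative network for few-shot hypothesis adaptation. In *ICML*, 2023.

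Dughmi, S. and Pour, A. F. Relatively smart II: Tractable or semi-supervised instance-optimal learning. arXiv:2609.10886, 2026.

Ehrenfeucht, A., Haussler, D., Kearns, M., and Valiant, L. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82(3), 1989.

Golovnev, A., Pál, D., and Szörényi, B. The information-theoretic value of unlabeled data in semi-supervised learning. In *ICML*, 2019.

Göpfert, C., Ben-David, S., Bousquet, O., Gelly, S., Tolstikhin, I., and Urner, R. When can unlabeled data improve the learning rate? In *COLT*, 2019.

Hanneke, S. The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, 17, 2016.

Haussler, D. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 69(2), 1995.

Haussler, D., Littlestone, N., and Warmuth, M. K. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115(2), 1994.

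Hopkins, M., Kane, D. M., Lovett, S., and Mahajan, G. Realizable learning is all you need. In *COLT*, 2022.

Shawe-Taylor, J., Bartlett, P. L., Williamson, R. C., and Anthony, M. Structural risk minimization over data-dependent hierarchies. *IEEE Transactions on Information Theory*, 44(5), 1998.

## A Proof of Theorem 1

Put $\tau=\ln(6/\delta)$. Both terms defining $m_0$ are at least $\ln(2/\delta)/\epsilon$, so $\tau\le3\epsilon m_0$. Dependency enters only through the following consequence of Chen et al. (2026, Theorem 1.1), obtained by setting all labels there to zero.

**Lemma 1 (Chen et al., 2026).** *Let $\mathcal A$ be a class of sets of VC dimension at most $d$. Consider $m$ points with common marginal $\mu$ and Dobrushin coefficient at most $a<1$. Suppose that their effective size $n=(1-a)m$ is at least $d$, and put $\nu=\hat\mu-\mu$. With probability at least $1-e^{-\tau}$, for all $q\in(0,1]$ and all $A,B\in\mathcal A\cup\{\emptyset\}$ with $\mu(A\triangle B)\le q$,*
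$$|\nu(A)-\nu(B)|\le C_0\left(\sqrt{\frac{q\,(d\ln(e/q)+\tau)}{n}}+\frac{d\ln(en/d)+\tau}{n}\right),$$
*where $C_0$ is universal.*

Call a cell *good* if it contains $f^*$ and each of its members with $\hat\chi(h)\ge\hat\chi(f^*)$ belongs to $\mathcal G$.

**Lemma 2.** *There is a universal $C_1\ge1$ with the following property. Let $\epsilon\le r\le1$, and let a pool have effective size*
$$n\ge C_1\,r\,(d\ln(e/r)+\tau)/\epsilon^2.\tag{7}$$
*With probability at least $1-2e^{-\tau}$, both of the following hold for this pool:*

*(a) every cell of radius at most $r$ that contains $f^*$ is good;*

*(b) if $t\le r$, the cell of level $0$ is good.*

*Proof.* For $q\ge r$, the square root in Lemma 1 is at most $\epsilon\sqrt{q/(C_1r)}$. Also $\tau/n\le\epsilon/C_1$. Put $w=r/\epsilon\ge1$ and $l=\ln(e/r)\ge1$. Then $n/d\ge C_1wl/\epsilon=C_1w^2l/r$. Since $\ln(ez)/z$ decreases for $z\ge1$,
$$\frac{d\ln(en/d)}{n}\le\epsilon\,\frac{\ln C_1+2\ln w+\ln l+l}{C_1wl}\le\epsilon\,\frac{\ln C_1+4}{C_1}.$$
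Hence, for $C_1$ large, the bound of Lemma 1 is at most $\epsilon q/(4r)$ for all $q\in[r,1]$.

Let $E_h=A_h\triangle A_{f^*}$. The classes $\{A_h\}$ and $\{E_h\}$ have the same VC dimension. Apply Lemma 1 to both, and put $q_h=\max\{\mu(E_h),r\}$. With probability at least $1-2e^{-\tau}$, every $h$ satisfies
$$|\nu(A_h)-\nu(A_{f^*})|\le\frac{\epsilon q_h}{4r},\qquad|\nu(E_h)|\le\frac{q_h}4.$$
Suppose that $\hat\chi(h)\ge\hat\chi(f^*)$, and let $z=\mu(A_h)-t$. The first inequality gives $z\le\epsilon q_h/(4r)$. We must show that $z<2\epsilon$, and we may assume $z\ge0$.

In case (a), $\hat\mu(E_h)\le2r$. So $q_h\le2r+q_h/4$, which gives $q_h\le8r/3$ and $z\le2\epsilon/3$.

In case (b), $\mu(E_h)\le2t+z$, so $q_h\le2r+z$. Then $z\le\epsilon/2+z/4$, and again $z\le2\epsilon/3$. ∎

The next lemma lets the one-inclusion predictor adapt to the unknown rank of $f^*$. We prove it by running the shifting argument of Haussler (1995) on a chain of sets.

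**Lemma 3.** *Let $y_1,\dots,y_R\in\{0,1\}^n$ be distinct, and let $v_i$ be the VC dimension of $\{y_1,\dots,y_i\}$. Join vectors at Hamming distance one. Then each edge can be assigned to one of its endpoints so that $y_i$ receives at most $v_i$ edges.*

*Proof.* By Hall's theorem, it suffices to show that every subset $U$ of the vectors spans at most $\sum_{i:\,y_i\in U}v_i$ edges. Put $U_i=U\cap\{y_1,\dots,y_i\}$ and $U_0=\emptyset$.

The down-shift of a set in a coordinate changes that coordinate from $1$ to $0$ in each member for which the result is not already in the set. It preserves cardinality, does not increase the VC dimension, and does not decrease the number of edges (Haussler, 1995). It also preserves inclusion. Indeed, consider a pair of vectors differing only in that coordinate. The shifted set contains neither, the lower one, or both, according as the original set contains zero, one or two of them.

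While some $U_i$ is not downward closed, choose a shift that changes it, and apply that shift to all the sets. The total number of ones decreases, so we end with nested downward closed sets $U_i'$.

The difference $U_i'\setminus U_{i-1}'$ is a single vector if $y_i\in U$, and is empty otherwise. That vector has at most $v_i$ ones, because $U_i'$ shatters its support. Finally, the number of edges of the downward closed set $U_R'$ equals the total number of ones in its members. ∎

The next proof combines double sampling with the forward and reverse martingale argument of Aden-Ali et al. (2023).

**Lemma 4.** *Condition on the pools, fix a good cell, and suppose that $k\ge32m_0$. With probability at least $1-2e^{-\tau}$, one of its two candidates has error at most $3\epsilon/4$.*

*Proof.* First suppose that $m_0=m_{\rm split}=:n$. Since the cell is good, its first candidate lies in $\mathcal G$. It is consistent with the first $n$ points of $S_2$. Draw $n$ ghost points, and let $B$ be the largest number of ghost mistakes made by a member of $\mathcal G$ consistent with those first $n$ points.

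Swap each real point with its ghost independently with probability $1/2$. A labeling with $b$ mistakes on the double sample has all of them among the ghosts with probability at most $2^{-b}$. Summing over labelings gives $\mathbb E\,2^B\le\mathcal G[2n]$.

If some consistent member has error above $\beta=3\epsilon/4$, then the conditional mean of $2^B$ given the real points is at least $(1+\beta)^n\ge2^{\beta n}\ge e^{\epsilon n/2}$. By (1), this has probability at most $\mathcal G[2n]e^{-\epsilon n/2}\le\delta/8$.

Now suppose that $m_0=(V+\ln(2/\delta))/\epsilon$, where $V={\rm VCdim}(\mathcal G)$. On any finite set of inputs, the labeling of $f^*$ and all labelings listed before it are realized by members of $\mathcal G$, because the cell is good. By Lemma 3, the true labeling receives at most $V$ edges. So the predictor makes at most $V$ leave-one-out mistakes on any sample labeled by $f^*$.

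Let $Z_1,\dots,Z_{2k}$ be the inputs of $S_2$. For $k<i\le2k$, let $D_i=\mathbf 1\{g_i(Z_i)\ne f^*(Z_i)\}$. Condition on the multiset $\{Z_1,\dots,Z_i\}$ and on $Z_{i+1},\dots,Z_{2k}$. This determines every $D_{i'}$ with $i'>i$, and by exchangeability $D_i=1$ has conditional probability at most $V/k$. Therefore
$$\mathbb E\exp\Big(\sum_iD_i\Big)\le\big(1+(e-1)V/k\big)^k\le e^{2V}.$$
In the forward direction, $\mathbb E[e^{-D_i}\mid Z_1,\dots,Z_{i-1}]\le e^{-err(g_i)/2}$. Therefore
$$\mathbb E\exp\Big(\frac12\sum_ierr(g_i)-\sum_iD_i\Big)\le1.$$
Two applications of Markov's inequality give $\sum_ierr(g_i)\le4(V+\tau)$ with probability at least $1-2e^{-\tau}$. The vote errs only where at least half of the voters err. Its error is thus at most $8(V+\tau)/k\le24\epsilon m_0/k\le3\epsilon/4$. ∎

**Lemma 5.** *Condition on the pools and on $S_2$, and fix a candidate $g$. With probability at least $1-2e^{-\tau}$,*
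$$err(\hat g)\le e^{1/10}\,err(g)+\frac{11\,(\ln(1/\pi(g))+2\tau)}{k}.$$

*Proof.* Let $\lambda=1/10$. The mistake counts are binomial, so both
$$\sum_{g'}\pi(g')\,e^{(1-e^{-\lambda})k\,err(g')-\lambda M(g')}\qquad\text{and}\qquad e^{\lambda M(g)-(e^\lambda-1)k\,err(g)}$$
have mean at most one. With probability at least $1-2e^{-\tau}$, both are at most $e^\tau$. By the choice of $\hat g$,
$$\begin{aligned}(1-e^{-\lambda})k\,err(\hat g)&\le\lambda M(\hat g)+\ln(1/\pi(\hat g))+\tau\\&\le\lambda M(g)+\ln(1/\pi(g))+\tau\\&\le(e^\lambda-1)k\,err(g)+\ln(1/\pi(g))+2\tau.\end{aligned}$$
Divide by $(1-e^{-\lambda})k$, which is at least $k/11$. ∎

*Proof of Theorem 1.* Let $y=\xi/(2C_1)$ and take $C\ge2C_1$, so that $\Psi(y)\le\Psi(\xi/C)$. The function $\phi$ increases from $0$ to $1$ on $[0,1]$. Let $s$ be the largest number in $[0,1]$ with $\phi(s)\le y$, and put
$$r=\min\{s,\,e^{1-\tau/d}\},\qquad r'=\max\{r,\epsilon\}.$$
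If $r>0$, then $\tau\le d\ln(e/r)$, and hence
$$C_1r\,(d\ln(e/r)+\tau)/\epsilon^2\le2C_1d\,\phi(r)/\epsilon^2\le N.$$
So Lemma 2 applies to the unlabeled pool at radius $r$ whenever $r\ge\epsilon$.

We claim that
$$d\ln(e/r')\le\tau+2d\,\Psi(y)\qquad\text{if }r<\bar t.\tag{8}$$
This is immediate if $r=e^{1-\tau/d}$. Otherwise $r=s<\bar t$, so $y=\phi(s)<\phi(\bar t)$. Since $\phi(s)^2\le es$, we have $\ln(e/s)\le2\ln(e/y)$, both sides being infinite if $s=0$. Taking the minimum with $\ln(e/\epsilon)$ gives $\ln(e/r')\le2\Psi(y)$, which proves (8).

In each of the following cases, Lemma 2 supplies a good cell with probability at least $1-2e^{-\tau}$.

- If $r\ge\bar t$, apply part (b) to the unlabeled pool. The candidates of this cell have weight $1/8$.
- If $\epsilon\le r<\bar t$, apply part (a) to the unlabeled pool at radius $r'=r$.
- If $r<\epsilon$, apply part (a) to the inputs of $S_1$ at radius $r'=\epsilon$. This pool has effective size $k$. By (8) and (4), it satisfies (7) when $C$ is large.

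In the last two cases, take a cell containing $f^*$ of level $j=\lceil\log_2(1/r')\rceil$. Then $j+1\le2\ln(e/r')$. By (6) and (8), in all three cases the candidates of the good cell satisfy
$$\ln(1/\pi)\le12\tau+24d\,\Psi(y).$$

Now apply Lemma 4, and then Lemma 5 to the candidate it provides. Note that $\frac34e^{1/10}<\frac56$. With probability at least $1-6e^{-\tau}=1-\delta$,
$$err(\hat g)\le\frac56\epsilon+\frac{11\,(14\tau+24d\,\Psi(y))}{k}.$$
Since $\tau\le3\epsilon m_0$, condition (4) makes this at most $\epsilon$ for a large universal $C$. ∎

*Proof of Corollary 1.* Take $C'=3C$ and put $u=\epsilon m_{\rm l}/(3Cd)$. Given $m_{\rm l}\ge3Cm_0$, condition (4) holds as soon as $\Psi(\xi/C)\le u$. Under (5), either $\xi/C\ge\phi(\bar t)$ or $\xi/C\ge3e^{-u}$, and each implies this inequality. The last statement follows from $\Psi\le\ln(e/\epsilon)$. ∎

## B Proof of Theorem 2

The upper bound is Theorem 1. Since $m_{\rm l}^*$ is a worst case over pairs $(\mathcal H,\chi)$, we may prove each term of the lower bound on a separate family of instances.

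**The Terms $V$ and $\ln(1/\delta)$.** These are classical (Ehrenfeucht et al., 1989). Take $\chi\equiv1-t$, a fixed marginal and i.i.d. unlabeled data, which then carry no information about the target. In both constructions, the leftover mass lies on a point whose label is known.

Give one point mass $2\epsilon$ and a uniformly random label. Every learner fails with probability at least $\frac12(1-2\epsilon)^{m_{\rm l}}$. Hence $m_{\rm l}^*\ge\ln(1/(2\delta))/(4\epsilon)$.

Next give $V$ points mass $8\epsilon/V$ each, with independent uniform labels. If $m_{\rm l}\le V/(16\epsilon)$, each is absent from the labeled sample with probability at least $1/2$. The misclassified mass on these points is at most $8\epsilon$ and has mean at least $2\epsilon$. It therefore exceeds $\epsilon$ with probability at least $1/7>\delta$.

**The Price Term.** Fix a universal $r_0>0$ with $\ln(e/r_0)\ge288$, and assume $\epsilon\le r_0/2$. The construction below uses coordinate projections as classifiers, as do Golovnev et al. (2019). For dependent data it uses a Pólya urn, as do Chen et al. (2026).

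**Lemma 6.** *Under the hypotheses of Theorem 2, suppose that*
$$\min\{2\epsilon,t+\epsilon\}\le r\le\min\{r_0,t+\epsilon\}.$$
*Put $\Lambda=d\ln(e/r)$ and $N_1=r\Lambda/(1024\epsilon^2)$. If $N\le N_1$, then $m_{\rm l}^*>\Lambda/(320\epsilon)$.*

*Proof.* Put $p=r-\epsilon\in[0,t]$ and $L=\lfloor1/(16r)\rfloor\ge1/(32r)$. A Hamming ball of radius $d/2$ in $[L]^d$ has at most $2^dL^{d/2}$ elements. So a greedy choice gives $\Theta\subseteq[L]^d$ with pairwise distances above $d/2$ and
$$\ln|\Theta|\ge\frac d2\ln\frac L4\ge\frac\Lambda4.$$

*The instances.* Let $\mathcal X$ be the disjoint union of the grid $[d]\times[L]$, the cube $\{0,1\}^\Theta$ and two points $x_0,x_1$. For $\theta\in\Theta$, let $h_\theta(w)=w_\theta$ on the cube and $h_\theta=0$ elsewhere. Let $\mathcal H=\{h_\theta\}$. Let $\chi(h_\theta,\cdot)$ be $0$ on
$$A_\theta=\{x_0\}\cup\{(a,\theta_a):a\in[d]\}$$
and $1$ elsewhere. These sets have VC dimension at most $d$.

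Instance $\theta$ has target $h_\theta$. Its marginal $\mu_\theta$ places

- mass $p/d$ on each grid point $(a,\theta_a)$, and $(p+4\epsilon)/d$ on every other grid point;
- mass $8\epsilon$ uniformly on the cube;
- mass $t-p$ on $x_0$, and the remainder on $x_1$.

The grid has mass at most $4Lr\le1/4$, so the remainder is positive. It does not depend on $\theta$. We have $\mu_\theta(A_\theta)=t$, and $\mu_\theta(A_{\theta'})>t+2\epsilon$ for $\theta'\ne\theta$. Thus $\mathcal G=\{h_\theta\}$.

Two distinct targets disagree on a part of the cube of mass $4\epsilon$, and all marginals agree on the cube. So a classifier has error at most $\epsilon$ in at most one instance, and a successful learner identifies $\theta$. We now bound the KL divergence of the data from a reference law that does not depend on $\theta$.

*Labeled data.* Obtain $\bar\mu$ from $\mu_\theta$ by giving every grid point mass $(p+4\epsilon)/d$. This measure does not depend on $\theta$ and has total mass $1+4\epsilon$. Let $\mu_0=\bar\mu/(1+4\epsilon)$. Using $\ln z\le z-1$ and $0\ln0=0$,
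$${\rm KL}(\mu_\theta\|\mu_0)=\ln(1+4\epsilon)+p\ln\frac p{p+4\epsilon}\le\frac{16\epsilon^2}{p+4\epsilon}\le\min\Big\{4\epsilon,\frac{16\epsilon^2}r\Big\}.\tag{9}$$
Let the reference label be a fair coin on the cube and $0$ elsewhere. Each labeled point then contributes at most $4\epsilon+8\epsilon\ln2\le10\epsilon$.

*Unlabeled data when $\alpha\le1/2$.* Take them i.i.d. Since $m_{\rm u}\le2N_1$, they contribute at most $32N_1\epsilon^2/r=\Lambda/32$ by (9).

*Unlabeled data when $\alpha>1/2$.* Now $t\ge\epsilon$, so $r\ge2\epsilon$ and $p\ge\max\{\epsilon,r/2\}$. Put $\kappa=2N_1$. Draw independent Gamma variables of scale one and shapes $\kappa\mu_\theta(x)$, $x\in\mathcal X$, where shape zero means the constant zero. Normalize them to a probability vector, and sample the unlabeled data i.i.d. from that vector.

This is a Pólya urn with marginal $\mu_\theta$. The conditional law of $X_i$ given the other points is
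$$\frac{\kappa\mu_\theta+\sum_{j\ne i}\delta_{X_j}}{\kappa+m_{\rm u}-1},$$
where $\delta_x$ is the unit mass at $x$. Its Dobrushin coefficient is therefore at most $m_{\rm u}/(\kappa+m_{\rm u})$. This is at most $\alpha$, trivially if $\alpha\ge1$, and otherwise because $\kappa\ge2(1-\alpha)m_{\rm u}\ge(1-\alpha)m_{\rm u}/\alpha$.

For the reference law, use the shapes $\kappa\bar\mu(x)$. Exactly $d$ shapes change, from $a=\kappa p/d$ to $b=a+4\epsilon\kappa/d$. Let $F=\ln\Gamma$. The divergence of the Gamma law of shape $a$ from that of shape $b$ is $F(b)-F(a)-(b-a)F'(a)$. Moreover, $F''(z)=\sum_{i\ge0}(z+i)^{-2}\le z^{-1}+z^{-2}$. By Taylor's theorem and data processing, the unlabeled sample contributes at most
$$d\,\frac{(b-a)^2}2\Big(\frac1a+\frac1{a^2}\Big)=\frac{8\epsilon^2\kappa}p+\frac{8d\epsilon^2}{p^2}\le\frac\Lambda{32}+8d.$$

*Combining the bounds.* Let $\theta$ be uniform on $\Theta$, and suppose that $m_{\rm l}\le\Lambda/(320\epsilon)$. By the choice of $r_0$, we have $8d+\ln2\le\Lambda/32$. Fano's inequality bounds the probability of identifying $\theta$ by
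$$\frac{10\epsilon m_{\rm l}+\Lambda/32+8d+\ln2}{\ln|\Theta|}\le\frac{3\Lambda/32}{\Lambda/4}=\frac38<1-\delta.\qquad∎$$

*Proof of Theorem 2.* It remains to choose $r$. Let $y=1024\,\xi/r_0$. There is nothing to prove if $\Psi(y)=0$. Otherwise, choose $s\in[0,t+\epsilon)$ with $\phi(s)=y$, and put
$$r=\max\big\{r_0s,\ \min\{2\epsilon,t+\epsilon\}\big\}.$$
This lies in the range required by Lemma 6. Since $\phi$ is increasing and concave with $\phi(0)=0$, we have $\phi(r)\ge r_0\phi(s)=1024\,\xi$. This is the condition $N\le N_1$.

Finally, $s\le\phi(s)=y$ gives $r\le2\max\{y,\epsilon\}$. Since $\Psi(y)\ge1$,
$$\ln(e/r)\ge\Psi(y)-\ln2\ge\Psi(y)/4.$$
Lemma 6 yields $m_{\rm l}^*\ge d\,\Psi(y)/(1280\epsilon)$. This is the required term for any $C\ge1024/r_0$. ∎

## C Additional Analysis

**The Maximum-compatibility Rule Cannot Attain the Trade-off.** Let $\epsilon\le1/8$, let $\mu$ be uniform on $[0,1]$, and let $f^*\equiv0$. Let $\mathcal H$ consist of $f^*$ and the indicators of all cofinite sets. Put $\chi(f^*,x)=\mathbf 1\{x\le\frac12+2\epsilon\}$, and $\chi(h,x)=1-\chi(f^*,x)$ for every other $h$. Then $d=1$ and $\mathcal G=\{f^*\}$.

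For any number of labels, some cofinite indicator is consistent with them, and it has error $1$. Suppose that $\hat\chi$ is computed from $m$ independent points. This indicator maximizes $\hat\chi$ whenever at least half of the points exceed $\frac12+2\epsilon$.

The two coins of bias $\frac12\pm2\epsilon$ have KL divergence at most $64\epsilon^2$. By symmetry and the Bretagnolle–Huber inequality, the event above has probability at least $\frac14e^{-64m\epsilon^2}$. So a guarantee for the rule requires $m\ge\ln(1/(4\delta))/(64\epsilon^2)$.

At $\delta=\epsilon$, this is $\Omega(\epsilon^{-2}\ln(1/\epsilon))$ points. At the same confidence, Corollary 1 solves every instance with $d=1$ using $O(m_{\rm split})$ labels and no unlabeled data.
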